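\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\tcbset{colback=white}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}^{\star}}
\newcommand{\Circ}{\mathsf{Circ}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Skip}{\mathsf{Skip}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient Apple Tasting Requires Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under apple tasting feedback, an online classifier is shown the label only after predicting $1$. Helmbold, Littlestone and Long turned every polynomial-time mistake-bounded learner into a polynomial-time randomized learner for this model. Chase and Mehalel removed the randomness, using time exponential in the Littlestone dimension. We prove that, if one-way functions exist, it cannot be removed in polynomial time. We construct an explicit class over $\{0,1\}^n$ on which an efficient randomized learner makes $\poly(n)\sqrt T$ mistakes in $T$ rounds, while every efficient deterministic learner can be forced to make $(1-1/n)T$ mistakes, at every polynomial horizon.

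Unconditionally, this class is complete: an efficient deterministic apple tasting learner for it gives one for all polynomial-size circuits. Hence apple tasting can be efficiently derandomized if and only if every efficiently evaluable class can be efficiently and deterministically learned in this model.

We then classify all feedback models over a finite label set. If one-way functions exist, full information is the only one under which every efficiently learnable class retains an efficient deterministic learner. Finally, we show that a class has an efficient deterministic apple tasting learner exactly when it has an efficient one-sided agnostic learner with full information.
\end{abstract}

\section{Introduction}

Apple tasting \cite{HLL00} is a game of $T$ rounds. In round $t$ the learner sees an instance $x_t$ and guesses its label $y_t\in\{0,1\}$. It is told $y_t$ if it guessed $1$, and is told nothing otherwise. A lender is in this position, since it finds out whether an applicant repays only by granting the loan. In the realizable case the labels come from an unknown member of a known class $\cH$, and the goal is to make $o(T)$ mistakes.

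Two general methods are known. Helmbold, Littlestone and Long \cite{HLL00} take a full-information learner with mistake bound $M$ and override it with the prediction $1$ in a few random rounds. This gives $O(\sqrt{MT})$ expected mistakes at almost no computational cost. Chase and Mehalel \cite{CM24}, confirming a conjecture of \cite{RSRT24}, gave a deterministic learner with $O(\sqrt{\LD(\cH)T\log T})$ mistakes, where $\LD(\cH)$ is the Littlestone dimension. Thus randomness does not affect which classes are learnable. Their learner, however, keeps a weight for each of about $T^{\LD(\cH)}$ experts, even when $\cH$ has a fast full-information learner. It can replace the randomized method only if this cost can be avoided.

\begin{tcolorbox}
\begin{center}
Can learning from partial feedback be derandomized in polynomial time?
\end{center}
\end{tcolorbox}

We show that the answer is negative if one-way functions exist. This holds for apple tasting, for bandit feedback, and for every other finite feedback model that ever withholds information about the label. For apple tasting we also determine the exact assumption under which the answer is negative.

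\subsection{Main results}

Formal definitions are in Section~\ref{sec:prelim}. A \emph{polynomial class} is a sequence $\cH=(\cH_n)$ whose instances and hypotheses are described by $\poly(n)$ bits, and whose hypotheses can be evaluated in time $\poly(n)$. It is \emph{efficiently learnable} if a deterministic full-information learner makes $\poly(n)$ mistakes on it in time $\poly(n)$ per round. Under partial feedback, a learner is \emph{efficient} if it runs in time $\poly(n,T)$. A class is \emph{deterministically tractable} under a feedback model if an efficient deterministic learner makes at most $\poly(n)\,T^{1-\gamma}$ mistakes on it, for a constant $\gamma>0$. A feedback model \emph{can be derandomized} if every efficiently learnable class is deterministically tractable under it.

\subsubsection{Apple tasting}

\begin{theorem}[Randomness is necessary]\label{thm:sep}
There is an explicit polynomial class $\Hs$, with $\LD(\Hs_n)=O(n)$, such that:
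\begin{enumerate}
\item $\Hs$ is efficiently learnable, and it has an efficient randomized apple tasting learner with $\poly(n)\sqrt T$ expected mistakes.
\item Suppose that one-way functions exist. For every efficient deterministic apple tasting learner, every polynomial $T(n)$, and all sufficiently large $n$, the learner makes at least
\[
(1-1/n)\,T(n)
\]
mistakes on some sequence of length $T(n)$ realizable by $\Hs_n$.
\end{enumerate}
\end{theorem}

By \cite{CM24}, an inefficient deterministic learner makes $O(\sqrt{nT\log T})$ mistakes on $\Hs_n$. So determinism and efficiency are each compatible with roughly $\sqrt T$ mistakes, and together they force a mistake in almost every round. The theorem applies even if $\mathsf P=\mathsf{BPP}$.

The construction of $\Hs$ uses no cryptography, and the next theorem needs no assumption.

\begin{theorem}[Completeness]\label{thm:complete}
The following are equivalent.
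\begin{enumerate}
\item Apple tasting can be derandomized.
\item $\Hs$ is deterministically tractable under apple tasting.
\item Every binary polynomial class is deterministically tractable under apple tasting.
\end{enumerate}
If they hold, then polynomial-size circuits are efficiently learnable.
\end{theorem}

In other words, if any polynomial class at all is hard for deterministic apple tasting, then a class that is easy for randomized apple tasting is hard. No separation could follow from a weaker assumption.

\subsubsection{General feedback}

Let $\cY$ be a finite label set. A \emph{feedback model} is a function $F$ on $\cY\times\cY$: after predicting $a$ when the label is $y$, the learner sees $F(a,y)$. The model has \emph{full information} if $F(a,\cdot)$ is injective for every $a$. It \emph{hides a mistake} if $F(a,a)=F(a,y)$ for some $y\ne a$. It is \emph{observable} if for every $y$ there is a prediction $a_y$ such that $F(a_y,y)\ne F(a_y,y')$ for all $y'\ne y$. Apple tasting, bandit feedback and observable feedback graphs \cite{ACDK15} are all observable.

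\begin{theorem}[Classification of feedback models]\label{thm:feedback}
Let $F$ be a feedback model.
\begin{enumerate}
\item Suppose that one-way functions exist. Then $F$ can be derandomized if and only if it has full information. For every other $F$, the lower bound of Theorem~\ref{thm:sep} holds under $F$ for some efficiently learnable class.
\item If $F$ is observable, every efficiently learnable class has an efficient randomized learner under $F$ with $\poly(n)\sqrt T$ expected mistakes.
\item If apple tasting can be derandomized, so can every observable model. If some model that hides a mistake can be derandomized, so can apple tasting.
\end{enumerate}
\end{theorem}

The second item is the standard exploration argument of \cite{HLL00}, included for contrast. The third says that apple tasting is the hardest observable model to derandomize.

\subsubsection{Agnostic learning}

Chase and Mehalel noticed that their bounds resemble those of agnostic learning with full information, and asked whether a reduction exists in either direction. We give one, and identify the variant of agnostic learning for which there are reductions in both directions.

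A \emph{forecaster} sees $x_t$, deterministically computes a probability $p_t$ of predicting $1$, and then sees $y_t$. It has \emph{regret} $R$ if
\[
\sum_t|p_t-y_t|\le\sum_t|h(x_t)-y_t|+R
\]
for every sequence of length at most $T$ and every $h\in\cH$. It has \emph{one-sided regret} $R$ if, for every such sequence and every $h\in\cH$ with $h(x_t)\le y_t$ for all $t$,
\begin{equation}\label{eq:onesided}
\sum_{t:\,y_t=0}p_t\le R
\qquad\text{and}\qquad
\sum_{t:\,y_t=1}\bigl(h(x_t)-p_t\bigr)\le R .
\end{equation}
That is, it makes few false positives and competes with every hypothesis that makes none. This is an online form of reliable agnostic learning \cite{KKM12}.

\begin{theorem}[Characterization]\label{thm:char}
Let $\cH$ be a binary class and let $1\le R\le T$. The following reductions have polynomial overhead.
\begin{enumerate}
\item A deterministic apple tasting learner with mistake bound $R$ gives a forecaster with one-sided regret $R$.
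\item A forecaster with regret $R$, or with one-sided regret $R$, gives a deterministic apple tasting learner with mistake bound $4\sqrt{RT}$.
\end{enumerate}
Hence a polynomial class is deterministically tractable under apple tasting if and only if it has an efficient forecaster with one-sided regret $\poly(n)\,T^{1-\gamma}$ for some $\gamma>0$.
\end{theorem}

These reductions preserve tractability, but they do not preserve the optimal exponent of $T$. Our arguments have two further consequences. The first shows that the obstacle is present in very simple classes.

\begin{corollary}\label{cor:dnf}
If conjunctions are deterministically tractable under apple tasting, then $s$-term DNF formulas on $n$ variables can be learned with full information using $\poly(n,s)$ mistakes and $\poly(n,s)$ time per round.
\end{corollary}

This conclusion is false if local pseudorandom generators with every polynomial stretch exist \cite{DV21}. The second consequence concerns distribution-free PAC learning.

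\begin{corollary}\label{cor:pac}
$\Hs$ is PAC learnable in polynomial time. If it is agnostically PAC learnable in polynomial time, then so is every binary polynomial class.
\end{corollary}

\subsection{Additional related work}

Randomized apple tasting rates were characterized in \cite{RSRT24}, and a self-directed variant is studied in \cite{DPR26}. Deterministic bandit learners that take exponential time go back to \cite{AL99}, and the difficulty of efficient bandit learning of linear classifiers is studied in \cite{BPS19}. Gaps between deterministic and randomized algorithms are known for the number of oracle calls in learning thresholds \cite{Li26}. They are also known for range avoidance, assuming subexponentially secure obfuscation and $\mathsf{NP}\ne\mathsf{coNP}$ \cite{ILW23}.

Blum \cite{Blu94} used one-way functions to separate PAC learning from mistake-bounded learning. The idea of letting labels carry an encoding of a secret appears in \cite{DGR99,Ser00}. The closest construction we know is that of \cite{BHMS25}, which combines pseudorandom functions, extractors and list-decodable codes to separate two noise models under the uniform distribution. Here the adversary chooses the instances, so the secret must be recoverable from \emph{every} polynomially large set of positive examples in an exponential domain. For the links between extractors, dispersers and list decoding, see \cite{TZ04,BDT20}. Corollary~\ref{cor:dnf} adapts the reductions from DNF learning to agnostic and reliable learning of conjunctions \cite{KSS94,KKM12}.

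\section{Technical overview}

\subsection{Technical overview: what determinism implies}

A deterministic learner can be rewound. Suppose we erase from its memory every round in which it correctly predicts $1$. It then never sees the label $1$, so its history is consistent with every hypothesis lying below the true labels. Its mistake bound must hold for all of these hypotheses at once. Consequently it learns any function that is well covered from below by members of the class, even if that function is not in the class.

\subsection{Technical overview: the complete class}

We therefore need an easy class that covers every circuit from below. Given a circuit with description $w$, we turn a $1/n$ fraction of its ones into zeros, in a way that makes the remaining ones reveal $w$.

View $w$ as a low-degree curve in a plane $\F_q^2$ of polynomial size. Use an extractor to give each instance $x$ a small set $\Gamma(x)$ of points, and switch $x$ off if $\Gamma(x)$ meets the curve. Every positive example now rules out some points. Any $\poly(n)$ distinct positive examples rule out almost the whole plane, and list decoding finds the curve among the remaining points. A learner that tastes at random collects such examples. The rewound learner never receives one, and has to learn the circuit without this help.

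\subsection{Technical overview: feedback that detects mistakes}

Under bandit feedback every mistake is noticed, so the previous class is easy. Instead we split the label $1$ into two labels $+$ and $-$, which the feedback confuses when the prediction is $0$, and let the signs encode $w$. This calls for a binary code of exponential length that can be efficiently list decoded from any polynomially many positions.

We use the sign of $\ip{a(x)}{e_w}$, where $a(x)$ is a random sign vector and $e_w$ is a codeword of polynomial length. On a large set where this sign is constant, the inner product has either an unusually large mean or an unusually small second moment. In both cases an empirical moment of the vectors $a(x)$ is correlated with $e_w$, which is enough to decode.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classes and learners}

Throughout, $n\ge2$, the label set $\cY$ is fixed, and logarithms are to base $2$. A \emph{polynomial class} consists of classes $\cH_n=\{h_w:w\in W_n\}$, where $h_w\colon\{0,1\}^{\ell(n)}\to\cY$ and $\emptyset\ne W_n\subseteq\{0,1\}^{s(n)}$. The lengths $\ell(n)$ and $s(n)$ are polynomially bounded, and these lengths and $h_w(x)$ are computable in time $\poly(n)$. We do not require membership in $W_n$ to be easy to decide. This freedom is used only in Section~\ref{sec:sign}.

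Fix an encoding of Boolean circuits that allows padding. For $w,x\in\{0,1\}^n$, let $c_w(x)$ be the output of the circuit encoded by $w$ on the appropriate prefix of $x$, or $0$ if $w$ is not a valid encoding. Put $\Circ_n=\{c_w:w\in\{0,1\}^n\}$. For every binary polynomial class $\cH$ there is a polynomial $p$ such that, for all $N\ge p(n)$, every $h\in\cH_n$ has the form $x\mapsto c_w(x0\cdots0)$ with $w\in\{0,1\}^N$. We refer to this fact as \emph{padding}.

Under a feedback model $F$, the learner is given $n$ and the horizon $T$. A deterministic learner maps the current instance and the \emph{record} of earlier instances and feedback to a prediction. It has \emph{mistake bound} $m$ if it makes at most $m$ mistakes on every realizable sequence of length at most $T$. For a randomized learner we bound the expected number of mistakes on every fixed realizable sequence. All algorithms are clocked, so their time bounds hold on all inputs.

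\subsection{Standard tools}

The first lemma is the usual conversion to a conservative learner; see \cite{Lit88}.

\begin{lemma}\label{lem:cons}
Suppose that a deterministic apple tasting learner with horizon $T$ has mistake bound less than $T$. Then a deterministic full-information learner, which calls it once per round, makes fewer than $T$ mistakes on realizable sequences of any length.
\end{lemma}

\begin{proof}
Predict as the given learner does, and add a round to its record only if the prediction was wrong. If the record reached length $T$ on a realizable sequence, the recorded rounds would form a realizable sequence on which the given learner makes $T$ mistakes. On other sequences, predict $0$ once the record is full.
\end{proof}

\begin{lemma}\label{lem:prf}
Suppose that one-way functions exist, and let $T(n)$ be a polynomial. Let $A$ be a full-information learner that draws a random seed of length $\poly(n)$ and then acts deterministically, in time $\poly(n)$ per round. For all large $n$, fewer than half of the seeds give $A$ a mistake bound less than $T(n)$ on $\Circ_n$ for sequences of any length.
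\end{lemma}

\begin{proof}
By \cite{HILL99,GGM86} there is a pseudorandom family of functions $\{0,1\}^\kappa\to\{0,1\}$. By padding, there is an integer $b$ such that these functions belong to $\Circ_n$ whenever $n\ge\kappa^b$. Given oracle access to a function on $\{0,1\}^\kappa$, do the following for each $n$ with $\kappa^b\le n<(\kappa+1)^b$. Run $A$ on $J=4T(n)+\kappa$ fixed distinct inputs labeled by the oracle, and accept if it makes fewer than $T(n)$ mistakes.

For a random function, the number of mistakes in a run is binomial with parameters $J$ and $1/2$. So the test accepts with probability at most $\poly(\kappa)e^{-\kappa/8}$. If the lemma failed for infinitely many $n$, the test would accept the pseudorandom family with probability at least $1/2$ for infinitely many $\kappa$, a contradiction.
\end{proof}

\begin{lemma}[Sudan \cite{Sud97}]\label{lem:sudan}
Let $U\subseteq\F_q^2$ and $0<t\le q$ satisfy $t^2\ge4n|U|$. In deterministic time $\poly(q,n)$, one can list all $P\in\F_q[X]$ of degree at most $n$ such that $(\alpha,P(\alpha))\in U$ for at least $t$ values of $\alpha$.
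\end{lemma}

\begin{proof}
There are more than $t^2/(4n)\ge|U|$ monomials $X^iY^j$ with $i<t/2$ and $j\le t/(2n)$. Linear algebra gives a nonzero combination $Q$ of them that vanishes on $U$. For $P$ as stated, $Q(X,P(X))$ has degree less than $t$ and at least $t$ roots. Hence $Y-P(X)$ divides $Q$. All such factors can be found in deterministic time $\poly(q,n)$ \cite{RR00}.
\end{proof}

In both of our constructions $q$ is a power of $2$, and $w\in\{0,1\}^n$ is represented by
\[
P_w(X)=\sum_{i=1}^n w_iX^i\in\F_q[X].
\]

\subsection{Decodable classes}

\begin{definition}
A polynomial class with a distinguished label $0$ is \emph{decodable} if there are a polynomial $M(n)$ and a deterministic polynomial-time algorithm with the following property. Given any $M(n)$ distinct instances on which the target is nonzero, together with their labels, the algorithm outputs a list containing a description of the target.
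\end{definition}

\begin{lemma}\label{lem:dec}
Every decodable class is efficiently learnable.
\end{lemma}

\begin{proof}
Store every example on which a mistake is made. Predict the stored label on a stored instance, and $0$ elsewhere. After $M(n)$ mistakes, the stored instances are distinct and have nonzero labels, so we can compute the list. From then on, predict with the first description on the list, and delete it when it errs. The target is never deleted, and the list has polynomial length.
\end{proof}

\section{A complete class for apple tasting}\label{sec:apple}

This section proves the following theorem and derives Theorems~\ref{thm:sep} and~\ref{thm:complete} from it. If a model $F$ hides a mistake, we name two of its labels $0$ and $1$ so that $F(0,0)=F(0,1)$. Apple tasting is such a model.

\begin{theorem}\label{thm:reduction}
There is an explicit, efficiently learnable binary class $\Hs$, with $\log|\Hs_n|=O(n)$, that has the following property. Suppose that $F(0,0)=F(0,1)$, and let $\Lrn$ be a deterministic learner for $\Hs_n$ under $F$ with horizon $T$ and mistake bound $m$. Then the apple tasting learner $\Skip(\Lrn)$ of Figure~\ref{fig:skip} has mistake bound $m/(1-1/n)$ on $\Circ_n$ with horizon $T$.
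\end{theorem}

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}$\Skip(\Lrn)$\end{center}
\textbf{Input:} A deterministic learner $\Lrn$ under a model $F$ with $F(0,0)=F(0,1)$.\\
\textbf{Initialize:} An empty record.\\[4pt]
\textbf{for $t=1,\dots,T$:}
\begin{enumerate}
\item Receive $x_t$. Let $a_t$ be the prediction of $\Lrn$ on $x_t$, given the record.
\item If $a_t=0$: predict $\hat y_t=0$ and append $(x_t,F(0,0))$ to the record.
\item If $a_t\ne0$: predict $\hat y_t=1$ and observe $y_t$. If $y_t=0$, append $(x_t,F(a_t,0))$. If $y_t=1$, leave the record unchanged.
\end{enumerate}
\end{tcolorbox}
\caption{Running a deterministic learner while skipping its true positives.}\label{fig:skip}
\end{figure}

\subsection{Skipping true positives}

\begin{lemma}\label{lem:skip}
Suppose that $F(0,0)=F(0,1)$, and let the deterministic learner $\Lrn$ have mistake bound $m$ on a binary class $\cH$ under $F$, with horizon $T$. Run $\Skip(\Lrn)$ on any binary-labeled sequence of length at most $T$, realizable or not. Every $h\in\cH$ with $h(x_t)\le y_t$ for all $t$ satisfies
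\[
|\{t:\hat y_t=1,\ y_t=0\}|+|\{t:\hat y_t=0,\ h(x_t)=1\}|\le m .
\]
\end{lemma}

\begin{proof}
Label the recorded instances by $h$. We claim, by induction over the rounds, that the record is exactly the one $\Lrn$ obtains on this realizable sequence. If $a_t=0$, the correct feedback is $F(0,h(x_t))=F(0,0)$. If $a_t\ne0$ and the round is recorded, then $h(x_t)\le y_t=0$, so the correct feedback is $F(a_t,0)$. This proves the claim. Every round counted in the lemma is recorded, and is a mistake of $\Lrn$ on this sequence.
\end{proof}

\subsection{The construction}

We use the extractors of Guruswami, Umans and Vadhan \cite[Theorem 1.5]{GUV09}. For all even $k\le n$ and all $\varepsilon>0$, they give a polynomial-time computable map
\[
E\colon\{0,1\}^n\times\{0,1\}^r\to\{0,1\}^{k/2},\qquad r=O(\log n+\log(1/\varepsilon)).
\]
If $x$ has min-entropy at least $k$ and $z$ is independent and uniform, then $E(x,z)$ is $\varepsilon$-close to uniform in total variation.

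Take $\varepsilon=1/(4n)$. Then $2^r\le n^b$ for an absolute integer constant $b$, whatever $k$ is. Let $q$ be the least power of $2$ with $q\ge n^{b+1}$, and put $k=4\log q$. Identify $\{0,1\}^{k/2}$ with $\F_q^2$, and define $\Gamma(x)=\{E(x,z):z\in\{0,1\}^r\}$. Then
\begin{equation}\label{eq:gamma}
|\Gamma(x)|\le\frac qn\quad\text{for all }x,
\qquad
\Bigl|\F_q^2\setminus\bigcup_{x\in S}\Gamma(x)\Bigr|\le\frac{q^2}{4n}\quad\text{whenever }|S|\ge q^4 .
\end{equation}
The second bound is the extractor property for $x$ uniform on $S\subseteq\{0,1\}^n$. For the finitely many $n$ with $k>n$ we set $\Gamma(x)=\emptyset$. Then \eqref{eq:gamma} still holds, since no such $S$ exists.

For $w\in\{0,1\}^n$ and $\sigma\in\F_q$, define
\[
K_{w,\sigma}=\{(\alpha,P_w(\alpha)+\sigma):\alpha\in\F_q\},
\qquad
h_{w,\sigma}(x)=c_w(x)\cdot\ind[\Gamma(x)\cap K_{w,\sigma}=\emptyset].
\]
Let $\Hs_n$ consist of all the $h_{w,\sigma}$. Since $q=\poly(n)$, this is a polynomial class, and $\LD(\Hs_n)\le\log|\Hs_n|\le n+\log q$.

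\begin{lemma}\label{lem:cover}
For all $w,\sigma,x$ we have $h_{w,\sigma}(x)\le c_w(x)$. For all $w,x$ and uniformly random $\sigma$,
\[
\E_\sigma\, h_{w,\sigma}(x)\ge(1-1/n)\,c_w(x).
\]
\end{lemma}

\begin{proof}
The first claim is immediate. For fixed $w$, the $q$ curves $K_{w,\sigma}$ are disjoint. By \eqref{eq:gamma}, $\Gamma(x)$ meets at most $q/n$ of them.
\end{proof}

\begin{lemma}\label{lem:hdec}
$\Hs$ is decodable.
\end{lemma}

\begin{proof}
Let $S$ be a set of at least $q^4$ instances on which $h_{w,\sigma}=1$. Compute $U=\F_q^2\setminus\bigcup_{x\in S}\Gamma(x)$. This set contains all $q$ points of $K_{w,\sigma}$, and $4n|U|\le q^2$ by \eqref{eq:gamma}. Lemma~\ref{lem:sudan} with $t=q$ gives a list containing $P_w+\sigma$. The coefficients of this polynomial are $\sigma$ and the bits of $w$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
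$\Hs$ is efficiently learnable by Lemmas~\ref{lem:hdec} and~\ref{lem:dec}. Run $\Skip(\Lrn)$ on a sequence labeled by $c_w$. Let $M_+$ and $M_-$ be its numbers of false positives and false negatives. Since $h_{w,\sigma}\le c_w$, Lemma~\ref{lem:skip} gives
\[
M_++\sum_{t:\,\hat y_t=0}h_{w,\sigma}(x_t)\le m\qquad\text{for every }\sigma\in\F_q .
\]
The run does not depend on $\sigma$. Averaging over $\sigma$ and using Lemma~\ref{lem:cover}, we obtain $M_++(1-1/n)M_-\le m$.
\end{proof}

The randomized upper bound is the argument of \cite{HLL00}, which we state for all observable models.

\begin{lemma}\label{lem:rand}
Let $F$ be observable. A deterministic full-information learner $A$ with mistake bound $M\ge1$ gives, with polynomial overhead, a randomized learner under $F$ with $O(\sqrt{|\cY|MT})$ expected mistakes.
\end{lemma}

\begin{proof}
In each round, with probability $1-p$, predict as $A$ does and leave its state unchanged. Otherwise choose $y\in\cY$ uniformly and predict $a_y$. This reveals whether $y_t=y$, and if so we give $(x_t,y)$ to $A$.

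Each round in which the current prediction of $A$ is wrong is given to $A$ with probability $p/|\cY|$, and this can happen at most $M$ times. So the expected number of such rounds is at most $M|\cY|/p$. The expected number of mistakes is therefore at most $pT+M|\cY|/p$. Take $p$ of order $\sqrt{|\cY|M/T}$. If this exceeds $1$, the claimed bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The first item follows from Theorem~\ref{thm:reduction} and Lemma~\ref{lem:rand}. We prove the second under any model with $F(0,0)=F(0,1)$. Suppose that, for infinitely many $n$, an efficient deterministic learner $\Lrn$ has mistake bound less than $(1-1/n)T(n)$ on $\Hs_n$ with horizon $T(n)$. For these $n$, Theorem~\ref{thm:reduction} shows that $\Skip(\Lrn)$ has mistake bound less than $T(n)$ on $\Circ_n$. Lemma~\ref{lem:cons} turns it into a single full-information learner that uses $\poly(n)$ time per round and makes fewer than $T(n)$ mistakes for each of these $n$. This contradicts Lemma~\ref{lem:prf}.
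\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Item 1 implies item 2 because $\Hs$ is efficiently learnable. If item 2 holds, then $\Circ$ is deterministically tractable by Theorem~\ref{thm:reduction}, and item 3 follows by padding. Item 3 contains item 1. Finally, a mistake bound $\poly(n)\,T^{1-\gamma}$ for $\Circ_n$ is less than $T$ for some polynomial $T=T(n)$, so $\Circ$ is efficiently learnable by Lemma~\ref{lem:cons}.
\end{proof}

\section{General feedback models}

This section proves Theorem~\ref{thm:feedback}. The main remaining case is that of a model which confuses two labels, both different from the prediction. Bandit feedback with at least three labels is an example.

\begin{theorem}\label{thm:three}
There is an efficiently learnable class $\cG$ with three labels $0,+,-$ that has the following property. Suppose that one-way functions exist and that $F(0,+)=F(0,-)$. For every efficient deterministic learner under $F$, every polynomial $T(n)$ and all large $n$, the learner errs in all $T(n)$ rounds of some sequence realizable by $\cG_n$.
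\end{theorem}

\subsection{A code that can be decoded from any large set of positions}\label{sec:sign}

We choose new parameters. Put
\[
Z=3n,\qquad B=42n,\qquad \eta=\frac1{2ZB}.
\]
Let $q$ be the least power of $2$ with $q\ge256n/\eta^6$, and put $\lambda=q^2$ and $M=\lambda^2$. All of $1/\eta,q,\lambda,M$ are polynomially bounded in $n$.

Identify $\F_q$ with $\F_2^{\log q}$, and write $\beta\cdot y$ for the inner product modulo $2$. Define $e_w\in\{\pm1\}^\lambda$, with coordinates indexed by $\F_q^2$, by
\[
e_w(\alpha,\beta)=(-1)^{\beta\cdot P_w(\alpha)} .
\]
Its Euclidean norm is $q$. This is a Reed--Solomon code concatenated with the Hadamard code, and the next lemma is the usual way of decoding it; compare \cite{GS00}.

\begin{lemma}\label{lem:soft}
Given a nonzero $v\in\mathbb Q^\lambda$, one can compute in deterministic polynomial time a list containing every $w$ with $|\ip v{e_w}|\ge\eta q\|v\|$.
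\end{lemma}

\begin{proof}
Let $\hat v(\alpha,y)=\sum_\beta v(\alpha,\beta)(-1)^{\beta\cdot y}$. By the definition of $e_w$ and by Parseval's identity,
\[
\ip v{e_w}=\sum_\alpha\hat v(\alpha,P_w(\alpha)),
\qquad
\sum_{\alpha,y}\hat v(\alpha,y)^2=q\|v\|^2 .
\]
The set $U=\{(\alpha,y):|\hat v(\alpha,y)|\ge\eta\|v\|/2\}$ thus has size at most $4q/\eta^2$. Let $w$ be as in the statement, and let $j$ be the number of $\alpha$ with $(\alpha,P_w(\alpha))\in U$. The other values of $\alpha$ contribute at most $\eta q\|v\|/2$ in absolute value to the first sum. By Cauchy--Schwarz, $\eta q\|v\|/2\le\sqrt{jq}\,\|v\|$, so $j\ge t:=\eta^2q/4$. The choice of $q$ gives $t^2\ge16nq/\eta^2\ge4n|U|$. Apply Lemma~\ref{lem:sudan}.
\end{proof}

A \emph{seed} $\rho$ is a polynomial of degree less than $M$ over $\F_{2^\lambda}$. Regard $x\in\{0,1\}^n$ as an element of this field, and let $a_\rho(x)\in\{\pm1\}^\lambda$ be the bits of $\rho(x)$ written as signs. For a uniform seed, the vectors $a_\rho(x)$ are uniform and $M$-wise independent. For $a\in\{\pm1\}^\lambda$, put
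\[
\varphi(a)=\bigl((a_i)_i,\ (a_ia_j)_{i<j}\bigr)\in\mathbb R^D,\qquad D=\lambda(\lambda+1)/2\le M .
\]
Write $\E_{x\in S}$ for the average over $S$. A seed is \emph{good} if
\begin{align}
|\ip{a_\rho(x)}{e_w}|&\le Zq &&\text{for all }x,w\in\{0,1\}^n,\label{eq:g1}\\
\bigl\|\E_{x\in S}\,\varphi(a_\rho(x))\bigr\|&\le B &&\text{for all }S\subseteq\{0,1\}^n\text{ with }|S|=M.\label{eq:g2}
\end{align}
The bound $B$ does not grow with $\lambda$. This is what allowed us to choose $\eta$ before $q$.

\begin{lemma}\label{lem:good}
A uniform seed is good with probability at least $4/5$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, \eqref{eq:g1} fails with probability at most $4^n\cdot2e^{-Z^2/2}<1/10$.

For \eqref{eq:g2}, fix a unit vector $u\in\mathbb R^D$ and let $f(a)=\ip u{\varphi(a)}$. This polynomial has degree at most $2$, and $\E f^2=1$ for uniform $a$. Hypercontractivity \cite[Theorem 9.21]{OD14} gives $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$. Hence $\E|f|^p\le p^p\le e^pp!$ for all integers $p\ge1$, and
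\[
\E\, e^{|f|/6}\le\sum_{p\ge0}(e/6)^p<2 .
\]
For a fixed $S$ of size $M$, the vectors $a_\rho(x)$ with $x\in S$ are independent. Markov's inequality gives
\[
\Pr_\rho\bigl[\E_{x\in S}f(a_\rho(x))\ge6(n+5)\bigr]\le2^Me^{-(n+5)M}.
\]
Take a union bound over the at most $2^{nM}$ sets $S$, and over $u$ in a $1/2$-net of the unit sphere of size at most $5^D\le5^M$. The total probability is at most $(10\cdot2^ne^{-n-5})^M<1/10$. The norm of a vector is at most twice its largest inner product with a point of the net. So outside this event, every norm in \eqref{eq:g2} is at most $12(n+5)\le B$.
\end{proof}

Let $\chi_{\rho,w}(x)$ be $+$ if $\ip{a_\rho(x)}{e_w}\ge0$, and $-$ otherwise.

\begin{lemma}\label{lem:sign}
Given a good seed $\rho$ and a set $S\subseteq\{0,1\}^n$ of size $M$, one can compute in deterministic polynomial time a list containing every $w$ for which $\chi_{\rho,w}$ is constant on $S$.
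\end{lemma}

\begin{proof}
Compute
\[
v=\E_{x\in S}\,a_\rho(x),\qquad V=\E_{x\in S}\,a_\rho(x)a_\rho(x)^{\top}-I .
\]
Apply Lemma~\ref{lem:soft} to each nonzero vector among $v$ and the rows of $V$, and output the union of the lists. The diagonal of $V$ is zero, so \eqref{eq:g2} gives $\|v\|\le B$ and $\|V\|_{\mathrm F}^2\le2B^2$.

Suppose that $\chi_{\rho,w}$ is constant on $S$. By \eqref{eq:g1}, one of the two unit vectors $u=\pm e_w/q$ satisfies $z(x):=\ip{a_\rho(x)}u\in[0,Z]$ for all $x\in S$. We have
\[
\E_{x\in S}\,z(x)=\ip vu,\qquad \E_{x\in S}\,z(x)^2=1+u^\top Vu .
\]
Suppose first that the second moment is at least $1/2$. Since $z\ge z^2/Z$ on $S$, we get $\ip vu\ge1/(2Z)\ge\eta\|v\|$. So $v\ne0$, and $w$ is on the list of $v$.

Otherwise $u^\top Vu<-1/2$, and the rows $V_i$ satisfy
\[
\sum_i\ip{V_i}u^2=\|Vu\|^2>\frac14\ge\frac1{8B^2}\sum_i\|V_i\|^2\ge\eta^2\sum_i\|V_i\|^2 .
\]
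Some row therefore has $|\ip{V_i}u|>\eta\|V_i\|$. That row is nonzero, and $w$ is on its list.
\end{proof}

\subsection{Classification of feedback models}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
An instance is a pair $(\rho',x)$ of a seed and a string $x\in\{0,1\}^n$. For every good seed $\rho$ and every $w\in\{0,1\}^n$, the class $\cG_n$ contains
\[
g_{\rho,w}(\rho',x)=
\begin{cases}
\chi_{\rho,w}(x)&\text{if }\rho'=\rho\text{ and }c_w(x)=1,\\
0&\text{otherwise.}
\end{cases}
\]
This is a polynomial class. Any $2M$ distinct instances with nonzero labels all contain the seed $\rho$ of the target, and $M$ of them have the same label. So $\cG$ is decodable by Lemma~\ref{lem:sign}, and efficiently learnable by Lemma~\ref{lem:dec}.

Suppose that, for infinitely many $n$, an efficient deterministic learner $\Lrn$ has mistake bound less than $T(n)$ on $\cG_n$ under $F$, with horizon $T(n)$. We build a full-information learner $A$ for $\Circ_n$. It draws a uniform seed $\rho$. On instance $x$, it computes the prediction $a$ of $\Lrn$ on $(\rho,x)$ and predicts $\ind[a\ne0]$. It extends the record of $\Lrn$ only after a mistake, using the feedback $F(0,+)$ if $a=0$, and $F(a,0)$ if $a\ne0$. If the record reaches length $T(n)$, it predicts $0$ from then on.

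Suppose that $\rho$ is good and that the target is $c_w$. In a recorded round with $a=0$ we have $c_w(x)=1$. Then $g_{\rho,w}(\rho,x)\in\{+,-\}$, and both labels produce the feedback $F(0,+)$. In a recorded round with $a\ne0$ we have $g_{\rho,w}(\rho,x)=0$. Thus the record is the one $\Lrn$ obtains on a sequence labeled by $g_{\rho,w}$, and $\Lrn$ errs in every round of that sequence. For infinitely many $n$, then, $A$ has mistake bound less than $T(n)$ for every good seed. By Lemma~\ref{lem:good}, this contradicts Lemma~\ref{lem:prf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
We start with the first item. If $F$ has full information, the learner recovers every label and runs the full-information learner. Otherwise $F(a,y)=F(a,y')$ for some $a$ and some $y\ne y'$. If $a\in\{y,y'\}$, then $F$ hides a mistake, and the proof of Theorem~\ref{thm:sep} gives the lower bound for $\Hs$. If not, rename $a,y,y'$ as $0,+,-$ and apply Theorem~\ref{thm:three}. In both cases, taking $T(n)$ to be a large enough polynomial rules out a mistake bound $\poly(n)\,T^{1-\gamma}$.

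The second item is Lemma~\ref{lem:rand}.

For the third item, suppose that a model hiding a mistake can be derandomized. Then $\Hs$ is deterministically tractable under it. By Theorem~\ref{thm:reduction} and padding, apple tasting can be derandomized.

Finally, suppose that apple tasting can be derandomized, and let $F$ be observable. Let $\cH$ be efficiently learnable by a learner $A$ with mistake bound $M_A$. By Theorem~\ref{thm:complete}, for each label $y$ the binary class $\{x\mapsto\ind[h(x)=y]:h\in\cH_n\}$ has an efficient deterministic apple tasting learner $\Lrn_y$. Let $m=\poly(n)\,T^{1-\gamma}$ be a common mistake bound for these learners. In round $t$, compute the prediction $a$ of $A$ and the predictions of all $\Lrn_y$ with $y\ne a$.
\begin{enumerate}
\item If they all predict $0$, predict $a$ and add the round to each of their records. If this is a mistake, it is a false negative of $\Lrn_{y_t}$.
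\item Otherwise choose $y\ne a$ such that $\Lrn_y$ predicts $1$, and predict $a_y$. This reveals whether $y_t=y$. If so, give $(x_t,y)$ to $A$, for which it is a mistake. If not, add the round to the record of $\Lrn_y$, for which it is a false positive.
\end{enumerate}
No other updates are made. Each simulated learner runs on a realizable sequence of length at most $T$, so we make at most $M_A+|\cY|m$ mistakes.
\end{proof}

\section{Relation to agnostic learning}

In this section, $M_+$ and $M_-$ count the false positives and false negatives of the apple tasting learner under discussion.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
For the first item, let $p_t\in\{0,1\}$ be the prediction of $\Skip(\Lrn)$. The two sums in \eqref{eq:onesided} are at most the two cardinalities in Lemma~\ref{lem:skip}, respectively.

For the second item, let $h$ be the target and put $j=\lceil\sqrt{T/R}\,\rceil$. Then $T/j\le\sqrt{RT}$ and $jR\le2\sqrt{RT}$.

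Given a forecaster with one-sided regret $R$, predict $1$ exactly when $p_t\ge1/j$. Give the forecaster the label $0$ after a false positive, and the label $1$ in every other round. The target lies below these labels, so \eqref{eq:onesided} applies. Its first inequality gives $M_+\le jR$. In the second, a true positive contributes at least $0$, and a round with prediction $0$ contributes at least $h(x_t)-1/j$. Hence $M_-\le R+T/j$, and $M_++M_-\le4\sqrt{RT}$.

Given a forecaster with regret $R$, run $j$ copies of it, and predict $1$ exactly when all $j$ forecasts on $x_t$ are at least $1/j$. After a false positive, give $(x_t,0)$ to every copy. After predicting $0$, give $(x_t,1)$ to one copy whose forecast was below $1/j$. Make no other updates. Now sum the regrets of the copies against $h$. A false positive contributes at least $j\cdot(1/j)=1$, and a round with prediction $0$ contributes at least $h(x_t)-1/j$. Therefore $M_++M_--T/j\le jR$, which gives $M_++M_-\le3\sqrt{RT}$.
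\end{proof}

The reduction from two-sided regret is unlikely to have a converse. Parities have an efficient deterministic apple tasting learner with at most $n$ mistakes: predict $0$ exactly on the span of the instances known to be negative. An efficient forecaster for parities with regret $\poly(n)\,T^{1-\gamma}$ would learn parities with noise.

\begin{proof}[Proof of Corollary~\ref{cor:dnf}]
Let $\Lrn$ have mistake bound $m=\poly(n)\,T^{1-\gamma}$ on conjunctions. Run $\Skip(\Lrn)$ on a sequence labeled by $h_1\vee\dots\vee h_s$. Each term $h_i$ lies below the labels, and each false negative satisfies some term. Summing Lemma~\ref{lem:skip} over the terms gives $M_++M_-\le sm$. Choose $T=\poly(n,s)$ with $sm<T$, and apply Lemma~\ref{lem:cons}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
An efficiently learnable class is PAC learnable in polynomial time \cite{Lit89}. Now let $\cH$ be a binary polynomial class, and let $\varepsilon$ be the desired excess error. Pad $\cH_n$ into $\Circ_N$, where $N=\poly(n,1/\varepsilon)$ and $N\ge2/\varepsilon$. Fix a distribution on labeled examples. By Lemma~\ref{lem:cover} and averaging, for every $w$ some $h_{w,\sigma}$ differs from $c_w$ with probability at most $1/N$. So the least error in $\Hs_N$ exceeds the least error in $\cH_n$ by at most $\varepsilon/2$. Run the agnostic learner for $\Hs_N$ with excess error $\varepsilon/2$.
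\end{proof}

\section{Future work}

\paragraph{A converse for circuits.} The conditions of Theorem~\ref{thm:complete} imply that circuits are efficiently learnable. We do not know whether the converse holds. By Theorem~\ref{thm:char}, this asks whether a mistake-bounded learner for circuits can be made to tolerate one-sided noise.

\paragraph{Natural complete classes.} The class $\Hs$ is artificial, and its polynomial bounds are large. Is a familiar efficiently learnable class, such as halfspaces, complete in the same sense?

\paragraph{Explicit good seeds.} Most seeds in Section~\ref{sec:sign} are good, but we do not know how to construct one deterministically. Such a construction would make $\cG$ as explicit as $\Hs$.

\paragraph{Reductions that preserve the rate.} Theorem~\ref{thm:char} turns regret of order $\sqrt T$ into a mistake bound of order $T^{3/4}$. Which classes have an efficient deterministic apple tasting learner with $\poly(n)\sqrt T$ mistakes?

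\begin{thebibliography}{BHMS25}
\small
\bibitem[ACDK15]{ACDK15} N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
\bibitem[AL99]{AL99} P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 1999.
\bibitem[BDT20]{BDT20} A. Ben-Aroya, D. Doron and A. Ta-Shma. Near-optimal erasure list-decodable codes. CCC, 2020.
\bibitem[BPS+19]{BPS19} A. Beygelzimer, D. P\'al, B. Sz\"or\'enyi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. ICML, 2019.
\bibitem[BHMS25]{BHMS25} G. Blanc, Y. Huang, T. Malkin and R. A. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.
\bibitem[Blu94]{Blu94} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 1994.
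\bibitem[CM24]{CM24} Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
\bibitem[DV21]{DV21} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
\bibitem[DGR99]{DGR99} S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 1999.
\bibitem[DPR26]{DPR26} T. Devale, R. Phillips and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.
\bibitem[GGM86]{GGM86} O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. \emph{J. ACM}, 1986.
\bibitem[GS00]{GS00} V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. STOC, 2000.
\bibitem[GUV09]{GUV09} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 2009.
\bibitem[HILL99]{HILL99} J. H\aa stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
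\bibitem[HLL00]{HLL00} D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. \emph{Information and Computation}, 2000.
\bibitem[ILW23]{ILW23} R. Ilango, J. Li and R. Williams. Indistinguishability obfuscation, range avoidance, and bounded arithmetic. STOC, 2023.
\bibitem[KKM12]{KKM12} A. T. Kalai, V. Kanade and Y. Mansour. Reliable agnostic learning. \emph{J. Comput. Syst. Sci.}, 2012.
\bibitem[KSS94]{KSS94} M. Kearns, R. Schapire and L. Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 1994.
\bibitem[Li26]{Li26} X. Li. An exponential deterministic--randomized gap in ERM-oracle complexity for thresholds on an unknown order. arXiv:2609.10196, 2026.
\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem[Lit89]{Lit89} N. Littlestone. From on-line to batch learning. COLT, 1989.
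\bibitem[O'D14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[RSRT24]{RSRT24} V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. COLT, 2024.
\bibitem[RR00]{RR00} R. M. Roth and G. Ruckenstein. Efficient decoding of Reed--Solomon codes beyond half the minimum distance. \emph{IEEE Trans. Inf. Theory}, 2000.
\bibitem[Ser00]{Ser00} R. A. Servedio. Computational sample complexity and attribute-efficient learning. \emph{J. Comput. Syst. Sci.}, 2000.
\bibitem[Sud97]{Sud97} M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. \emph{J. Complexity}, 1997.
\bibitem[TZ04]{TZ04} A. Ta-Shma and D. Zuckerman. Extractor codes. \emph{IEEE Trans. Inf. Theory}, 2004.
\end{thebibliography}

\end{document}
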